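# A PRIMAL-DUAL EXTERIOR POINT METHOD FOR CONVEX QUADRATIC REOPTIMIZATION WITH COMPLEXITY GOVERNED BY ACTIVE SET CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reoptimization of a convex quadratic program from an optimal basis for earlier data. Take any tolerances $u_i$ for the bounds and $v_i$ for the costs. Suppose that at most $k$ indices change status in each problem that lies within these tolerances of the segment joining the old and new data. We propose a randomized primal-dual exterior point method and prove that, in exact arithmetic, it finds an $\varepsilon$-solution by solving $\tilde O\big(\sqrt{k+1+(\Delta+\varepsilon)/\min_i u_iv_i}\big)$ Newton systems. Here $\Delta$ measures the error of the old basis in units of the objective, and $\tilde O$ hides powers of logarithms of the dimension, the accuracy and crude bounds on the data. The method need not know $k$ or the tolerances. Infinite tolerances give the square-root-of-rank bound of Lee and Sidford for linear programs.

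**Key words:** *convex quadratic programming, warm start, primal-dual exterior point method, active set, Lewis weights, complexity*

**Mathematics Subject Classification:** *65K05, 90C20, 90C31, 90C51*

## 1 Introduction

Our subject is the convex quadratic programming problem

$$\text{minimize } \tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$, $n\ge2$, and $Q=Q_0Q_0^T$ with a known factor $Q_0$. The problem has been solved for data $(\bar b,\bar c)$ and must be solved again for $(b,c)$. We measure work by the number of *Newton systems*. These are linear systems with one right-hand side whose matrix is either the old basis matrix or

$$\begin{pmatrix}Q+D&A^T\\A&0\end{pmatrix},\qquad D\text{ positive diagonal}.$$

Parametric active set methods such as that of Best [2] are fast when the active set changes little. However, they pay one pivot for each breakpoint between the old and new data, and Murty [15] showed that there can be exponentially many. Interior point methods need $O(\sqrt n\log(1/\varepsilon))$ iterations [11], but are hard to warm start. Remedies were developed by Freund [8], Yildirim and Wright [20], Gondzio and Grothey [9], Benson and Shanno [1], Skajaa, Andersen and Ye [16], and Chen, Goulart and Jones [4]. To our knowledge, the general worst-case bounds in this line of work retain a power of $n$.

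Yamashita and Tanabe [19] and Igarashi and Yabe [10] dropped the interior requirement in order to permit warm starts. They applied Newton-like methods to smoothed KKT conditions of an exact penalty problem and proved convergence, but did not bound the work. Dai, Diao, Liu and Zhang [6] recently obtained the $\sqrt n$ bound for a non-interior smoothing method. For linear programs, Lee and Sidford [12] replaced $\sqrt n$ by $\sqrt{\operatorname{rank}A}$, a factor that does not improve with a good start.

We show that an exterior point method can be polynomial and still profit from a stable active set. Given tolerances $u,v>0$, consider all problems obtained from the segment between the old and new data by moving each bound by at most $u_i$ and each cost by at most $v_i$. Suppose that at most $k$ indices leave their old status at any solution of any one of them. Then our method finds an $\varepsilon$-solution, with probability at least $1-1/n$, by solving

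$$\tilde O\left(\sqrt{\min\Big\{n,\ k+1+\frac{\Delta+\varepsilon}{\min_iu_iv_i}\Big\}}\right) \tag{1.2}$$

Newton systems (Theorem 3.6 and Corollary 3.7). The quantity $\Delta$, defined in (2.5), is a sum of at most $k$ terms. Hence (1.2) is $\tilde O(\sqrt{k+1})$ once the products $u_iv_i$ exceed $\varepsilon$ and the average of these terms.

The hypothesis concerns the whole family of problems, and not only its two endpoints. On the other hand, the switching indices may differ from problem to problem. Nothing is assumed about how many variables move, how many breakpoints the segment has, or the ranks of $A$ and $Q$.

We borrow from Lee and Sidford [12] the use of weights defined by a fixed point equation, a mixed norm, and a potential function that controls estimation errors (see also [3, 5]). Estimating such weights and their changes by random projection goes back to Spielman and Srivastava [17] and Lee, Sidford and Wong [13]. Our new ingredients are a weight function centered at the old basis (Lemma 2.2) and a bound on its total mass by the number of active set changes (Lemma 3.3).

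Section 2 defines the switching number, the weights and our shifted KKT conditions. Section 3 gives the algorithm and its analysis, and Section 4 concludes.

## 2 Preliminaries

Products, quotients, powers, $\exp$ and $\log$ of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes the $l_2$ or spectral norm, and $\|h\|_w=\|\sqrt w\,h\|$. A square matrix $T$ is *monotone* if $q^TTq\ge0$ for all $q$.

A *warm start* consists of a partition $(\mathcal B,\mathcal N)$ of $\{1,\dots,n\}$ whose basis matrix

$$\begin{pmatrix}Q_{\mathcal{BB}}&A_{\mathcal B}^T\\A_{\mathcal B}&0\end{pmatrix} \tag{2.1}$$

is nonsingular, and a point $(\bar x,\bar y,\bar z)$ with $\bar x_{\mathcal B}>0$, $\bar z_{\mathcal N}>0$, $\bar x_{\mathcal N}=0$ and $\bar z_{\mathcal B}=0$. It is a KKT point for the data $\bar b=A\bar x$ and $\bar c=\bar z+A^T\bar y-Q\bar x$. A degenerate basic solution becomes a warm start after its vanishing basic components are raised to small positive values.

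Put $b(t)=b+t(\bar b-b)$, $c(t)=c+t(\bar c-c)$, $p=(x_{\mathcal B},z_{\mathcal N})$ and $q=(z_{\mathcal B},x_{\mathcal N})$. Since (2.1) is nonsingular, the equations $Ax=b(t)$ and $z=Qx+c(t)-A^Ty$ determine $y$ and reduce to

$$p=\bar p-(1-t)r+Tq \tag{2.2}$$

for some $r$ and $T$. If $x_q$ is the change in $x$ caused by $q$, then $q^TTq=\|Q_0^Tx_q\|^2$, so $T$ is monotone.

In the spirit of Wendell's tolerance approach [18], we take $u,v>0$ and consider the problems

$$\text{minimize }\tfrac12x^TQx+(c(t)+c')^Tx\quad\text{subject to}\quad Ax=b(t),\ x\ge l, \tag{2.3}$$

where $0\le t\le1$, $|l|\le u$ and $|c'|\le v$.

**Definition 2.1.** At a KKT point of (2.3), an index $i$ is *switched* if $i\in\mathcal B$ and $x_i=l_i$, or if $i\in\mathcal N$ and the multiplier of $x_i\ge l_i$ is zero. The *switching number* $k=k(u,v)$ is the largest rank of the rows of $T$ with switched indices, over all such KKT points. We put $\Theta=\min_iu_iv_i$.

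Thus $k$ is at most the largest number of indices switched at one point. Let $u^p=(u_{\mathcal B},v_{\mathcal N})$ and $u^q=(v_{\mathcal B},u_{\mathcal N})$. Suppose that $(p,q,t)$ satisfies (2.2) with $0\le t\le1$, and that an index set $\mathcal Z$ satisfies

$$p\ge-u^p,\quad q\ge-u^q,\quad p_i\le u^p_i\ \ (i\in\mathcal Z),\quad q_i\le u^q_i\ \ (i\notin\mathcal Z). \tag{2.4}$$

Then the rows of $T$ in $\mathcal Z$ have rank at most $k$. To see this, move the lower bounds of $(p_i,q_i)$ to $(p_i,-u_i^q)$ for $i\in\mathcal Z$ and to $(-u_i^p,q_i)$ otherwise. Moving the bound on $z_i$ amounts to changing $c_i$, so we obtain a KKT point of (2.3) at which all of $\mathcal Z$ is switched.

We fix a KKT point $(x^*,y^*,z^*)$ of (1.1) and define

$$\Delta=r^Tq^*=\bar x^Tz^*+\bar z^Tx^*+(q^*)^TTq^*\ \ge0. \tag{2.5}$$

The second equality follows from (2.2) and $(p^*)^Tq^*=0$. Only switched indices contribute to $r^Tq^*$.

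Next we treat $t$ as an artificial variable with a penalty parameter $\rho>0$ (compare [11]). We add the index $0$, with $q_0=t$, $p_0=\rho-\sum_{i\ge1}r_iq_i$ and $\bar p_0=\rho$. Then (2.2) becomes

$$p=\bar p+M(q-e_0),\qquad M=\begin{pmatrix}0&-r^T\\r&T\end{pmatrix}, \tag{2.6}$$

where $e_0$ is the unit vector of the new index. The components $(p_i-tr_i,q_i)_{i\ge1}$ satisfy the linear KKT equations of (1.1) but may violate its bounds, so they form an exterior point.

We have $M+M^T=2FF^T$, where $F^Tq=Q_0^Tx_q$. A product with $M$ or $F$ needs one solve with (2.1). For a positive diagonal $D$, a solve with $I+MD$ needs $O(1)$ Newton systems with the diagonal $(D_{\mathcal B},D_{\mathcal N}^{-1})$.

Throughout, we put

$$\alpha=\alpha_0/\log n,\qquad\beta=1-2\alpha,\qquad L=3/\alpha,\qquad\zeta=\alpha^{20},$$

where $\alpha_0>0$ is a sufficiently small absolute constant. Except in operation counts, the constants in $O(\cdot)$ are absolute and independent of $\alpha_0$. We may therefore use $O(\alpha)\le1$ and $O(\log n)\le1/\alpha$.

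We now define the weights. Let $K\in[3,4n]$ be a parameter, and put $\eta_0=K$ and $\eta_i=1/n$ for $i\ge1$. For $s\in\mathbf R^{n+1}$ and $\lambda>0$, let

$$E=\operatorname{diag}(\exp s),\qquad N=E^{1/2}ME^{1/2},\qquad R_\lambda=(\lambda I+N)^{-1}N.$$

Since $N$ is monotone, $\|I-2R_\lambda\|\le1$, $\|R_\lambda\|\le1$ and $\|(\lambda I+N)^{-1}\|\le1/\lambda$. With $\lambda_j=\exp(-j\alpha/4)$, $\kappa_j=\lambda_j-\lambda_{j+1}$ and $J=\lceil4\alpha^{-1}\log n\rceil$, define

$$\nu_i(s)=\eta_i+\sum_{j=0}^{J-1}\kappa_j(R_{\lambda_j})_{ii}. \tag{2.7}$$

Note that $\lambda_J\le1/n$, $\sum\kappa_j\le1$ and $\sum\kappa_j/\lambda_j\le1+\log n$. The vector $\nu$ is the gradient of

$$\Psi(s)=\eta^Ts+\sum_j\kappa_j\log\det(I+N/\lambda_j).$$

For small skew-symmetric $N$, the diagonal of $R_1$ alone grows quadratically with $E$, which would make our fixed point equation unstable. Averaging over $\lambda$ repairs this, as part (i) of the next lemma shows.

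**Lemma 2.2.** (i) *We have $\eta\le\nu\le\eta+1$ and $0\preceq\nabla^2\Psi\preceq(1+\alpha)\operatorname{diag}\nu$.*

(ii) *For $\lambda\ge1$ there is a matrix $0\preceq P\preceq I$ such that $P_{ii}\le3\nu_i$ and $|a^TR_\lambda a'|\le\|P^{1/2}a\|\,\|P^{1/2}a'\|$ for all $a,a'$.*

(iii) *Let $X_\lambda=(\lambda I+N)^{-1}\big(N\ \ \sqrt\lambda E^{1/2}F\big)$. Let $X(s)$ consist of the blocks $\operatorname{diag}\sqrt\eta$ and $\sqrt{\kappa_j}X_{\lambda_j}$ placed side by side. Then row $i$ of $X(s)$ has squared norm $\nu_i(s)$, and the derivative of $X$ in a direction $h$ has Frobenius norm at most $\|h\|_{\nu(s)}$.*

*Proof.* For (i) and (ii), we may assume by continuity that $N+N^T\succ0$. For real $\phi$, the matrix

$$\Phi(\phi)=\tfrac1{2\pi}\left[(N-\mathrm i\phi I)^{-1}+(N^T+\mathrm i\phi I)^{-1}\right]$$

is Hermitian, positive semidefinite and integrable. The residue theorem gives $\int(\lambda+\mathrm i\phi)^{-1}\Phi\,d\phi=(\lambda I+N)^{-1}$. Letting $\lambda\to\infty$ gives $\int\Phi\,d\phi=I$. Hence

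$$R_\lambda=\int g_\lambda(\phi)\Phi(\phi)\,d\phi,\qquad g_\lambda(\phi)=\frac{\mathrm i\phi}{\lambda+\mathrm i\phi},\qquad\operatorname{Re}g_\lambda=|g_\lambda|^2.$$

With $f=\sum_j\kappa_j|g_{\lambda_j}|^2\in[0,1]$, we obtain $\nu_i=\eta_i+\int f\Phi_{ii}\,d\phi$. This proves the bounds on $\nu$.

Let $H=\operatorname{diag}h$. The density $\operatorname{tr}(\Phi(\phi)H\Phi(\phi')H)$ is nonnegative and symmetric, and its marginal is $\operatorname{tr}(H^2\Phi(\phi))$. The quantity

$$h^T\nabla^2\Psi\,h=\sum_j\kappa_j\operatorname{tr}\left(R_{\lambda_j}H^2-R_{\lambda_j}HR_{\lambda_j}H\right)$$

is the integral of $\bar f-\tilde f$ against this density, where

$$\bar f=\tfrac12\big(f(\phi)+f(\phi')\big),\qquad\tilde f=\sum_j\kappa_j\operatorname{Re}\big(g_{\lambda_j}(\phi)g_{\lambda_j}(\phi')\big).$$

Since $\tilde f\le\bar f$, we have $\nabla^2\Psi\succeq0$. For the upper bound, observe that

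$$\int_0^1\operatorname{Re}\big(g_\lambda(\phi)g_\lambda(\phi')\big)\,d\lambda=\int_0^1\frac{\phi\phi'(\phi\phi'-\lambda^2)}{(\lambda^2+\phi^2)(\lambda^2+\phi'^2)}\,d\lambda\ge0.$$

Indeed, the integrand is nonnegative if $\phi\phi'\le0$. Otherwise it changes sign once, from positive to negative, and its integral over $(0,\infty)$ is zero.

Since $|\partial\log g_\lambda/\partial\log\lambda|\le1$, the product $g_\lambda(\phi)g_\lambda(\phi')$ differs on $[\lambda_{j+1},\lambda_j]$ from its value at $\lambda_j$ by a relative error of at most $\alpha$. Thus $\tilde f\ge-\alpha\bar f-1/n$. As $\eta_i\ge1/n$, this proves (i).

The same discretization estimate and $\int_0^1|g_\lambda|^2d\lambda\ge\frac12\min\{1,|\phi|\}$ show that, for $\lambda\ge1$,

$$|g_\lambda|\le\min\{1,|\phi|\}\le3(f+1/n).$$

The Cauchy–Schwarz inequality now gives (ii) with $P=\operatorname{Re}\int|g_\lambda|\Phi\,d\phi$.

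For (iii), multiplication shows that $X_\lambda X_\lambda^T=(R_\lambda+R_\lambda^T)/2$, which gives the row norms. The derivative of $X_\lambda$ in the direction $h$ is

$$\tfrac12(I-2R_\lambda)HX_\lambda+\tfrac12\big(R_\lambda H\ \ 0\big).$$

The inequality $\|I-2R_\lambda\|\le1$ implies $R_\lambda^TR_\lambda\preceq(R_\lambda+R_\lambda^T)/2$. Hence this derivative has squared Frobenius norm at most $\sum_ih_i^2(R_\lambda)_{ii}$. Summing over the blocks proves (iii). □

We write $d(s,s')=\|X(s)-X(s')\|_F$. By (iii),

$$\big\|\sqrt{\nu(s)}-\sqrt{\nu(s')}\big\|\le d(s,s'). \tag{2.8}$$

For positive vectors, put $\mathcal D(\omega,a)=\sum_i\omega_i\psi(\log(a_i/\omega_i))$, where $\psi(t)=\exp(t)-1-t$. We will often use

$$\|\sqrt a-\sqrt\omega\|^2\le\mathcal D(\omega,a),\qquad\|h\|_a\le\|h\|_\omega+\|\sqrt a-\sqrt\omega\|\,\|h\|_\infty. \tag{2.9}$$

**Lemma 2.3.** *For each $\chi\in\mathbf R^{n+1}$, the equation $\omega=\nu(\beta\log\omega+\chi)$ has a unique solution $\omega=\omega(\chi)$. Put $s(\chi)=\beta\log\omega+\chi$ and $\Omega=\operatorname{diag}\sqrt\omega$.*

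(i) *If $1/(2n)\le a\le5n$ and $s=\beta\log a+\chi$, then*

$$\mathcal D(\omega,\nu(s))\le(1-\alpha)\mathcal D(\omega,a),\qquad d(s,s(\chi))\le\alpha^{-1}\mathcal D(\omega,a)^{1/2}.$$

(ii) *The Jacobian of $\omega(\chi)$ is $\Omega\Sigma\Omega$, where $I\preceq I+2\Sigma\preceq LI$.*

(iii) *If $\|h\|_\infty\le\alpha/2$, then $d(s(\chi+h),s(\chi))\le2\alpha^{-1}\|h\|_\omega$.*

*Proof.* Brouwer's theorem gives a solution $\omega\in[\eta,\eta+1]$. Let $s_0=\beta\log\omega+\chi$ and $\gamma=1+\alpha$. By Lemma 2.2(i), $\Psi$ is convex in $s$ and concave in $\exp(\gamma s)$. Hence, for all $h$ and $h'$,

$$\omega^T(h+h')\le\Psi(s_0+h+h')-\Psi(s_0)\le\tfrac1\gamma\omega^T(\exp(\gamma h)-1)+\tfrac1\gamma\nu(s_0+h)^T(\exp(\gamma h')-1).$$

Choosing $\gamma h'=\log(\omega/\nu(s_0+h))$ gives

$$\mathcal D(\omega,\nu(s_0+h))\le\sum_i\omega_i\psi(\gamma h_i).$$

Now let $h=\beta\log(a/\omega)$. Since $\psi$ is convex and $\beta\gamma\le1-\alpha$, we obtain

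$$\mathcal D(\omega,\nu(s_0+th))\le(1-\alpha)\mathcal D(\omega,a)\qquad(0\le t\le1).$$

This proves uniqueness and the first part of (i).

We have $\|h\|_\infty=O(\log n)$ and $\psi(t)\ge t^2/(2+2|t|)$. So (2.9) gives $\|h\|_{\nu(s_0+th)}=O(\log n)\,\mathcal D(\omega,a)^{1/2}$. Integrating the bound of Lemma 2.2(iii) completes (i).

Let $S=\Omega^{-1}\nabla^2\Psi(s_0)\Omega^{-1}$, so that $0\preceq S\preceq\gamma I$ and $I-\beta S\succeq\alpha I$. Implicit differentiation gives (ii) with $\Sigma=(I-\beta S)^{-1}S$. It also gives $\Omega\,ds=(I-\beta S)^{-1}\Omega\,d\chi$.

Let $\bar d=\max_{0\le t\le1}d(s(\chi+th),s(\chi))$. Then Lemma 2.2(iii), (2.8) and (2.9) yield $\bar d\le\alpha^{-1}(\|h\|_\omega+\bar d\,\|h\|_\infty)$, which proves (iii). □

For $\tau\in(0,1)$, put $\sigma=\tau(1-\tau)$ and $\mu=\rho\sigma/(64K)$. Given $\xi\in\mathbf R^{n+1}$, we call $p>0$ a *weighted shifted KKT (WSKKT) point* for $(\tau,\xi)$ if (2.6) holds with

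$$q=\frac{\mu w}{p}+\tau^2e_0,\qquad w=\exp(\xi)\,\omega(\chi),\qquad\chi=\log\frac{L\mu}{p^2}+\beta\xi. \tag{2.10}$$

Equivalently, $w=\exp(\xi)\nu(s)$ with $s=\log(L\mu w^\beta/p^2)$. The vector $\xi$, which we call the *bias*, accounts for errors in estimating $\nu$. The smoothing parameter $\mu$ vanishes at both ends of the interval, and we move from the old solution at $\tau=1$ toward the new one at $\tau=0$.

## 3 Algorithm and Its Complexity

Section 3.1 states the outer iteration, and Section 3.2 explains how the weights are computed. Section 3.3 bounds the total weight, Section 3.4 analyzes the Newton steps, and Section 3.5 proves the main theorem.

### 3.1 Outer iteration

Given $p,w>0$ and a damping factor $\gamma\in\{1,L\}$, the *Newton step* solves the linear equations

$$p^+=\bar p+M(q^+-e_0),\qquad q^+=\frac{\mu w}{p}\Big(1-\gamma\,\frac{p^+-p}{p}\Big)+\tau^2e_0. \tag{3.1}$$

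No sign condition is imposed on $q^+$. The algorithm also stores an *anchor* $(s_a,w_a)$, where $w_a$ estimates $\nu(s_a)$. The current bias is $\xi=\log(w_a/\nu(s_a))$, which the algorithm does not know.

**Algorithm WEP**

**Step 0.** (Initialize) Choose $\rho>0$, $K\in[3,4n]$, $\varepsilon\in(0,1/2)$, and $\Lambda\ge2+\rho$ such that $\rho|M_{ij}|\le\Lambda\bar p_i\bar p_j$ for all $i,j$. Set $\tau=1-(\alpha/n)^{20}/\Lambda$, $p=\bar p$, $w_a=\eta$ and $s_a=\log(L\mu\eta^\beta/\bar p^2)$.

**Step 1.** (Update parameter) Decrease $\log(\tau/(1-\tau))$ by $\alpha^6/\sqrt K$.

**Step 2.** (Approximate WSKKT point) Repeat the following $\lceil\alpha^{-2}\rceil$ times. Obtain $(s,w,\tilde\xi)$ from Algorithm W below, and replace $p$ by $p^+$ from (3.1) with $\gamma=L$. Stop with failure if $p$ is not positive.

**Step 3.** (Update anchor) Using the last $(s,w,\tilde\xi)$, maximize $\sinh(\tilde\xi/\alpha^4)^Tg$ subject to $\|g\|_\infty\le16\zeta$ and $\|g\|_w\le16\zeta$. Set $s_a=s$ and $w_a=w\exp(-g)$.

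**Step 4.** (Termination) If $\tau>\varepsilon/\Lambda$, go to Step 1. Otherwise call Algorithm W, solve (3.1) with $\gamma=1$, and return the point $(x,y,z)$ given by $(p^+,q^+)$.

The maximization in Step 3 is done by sorting. Only the logarithm of $\Lambda$ enters the complexity, so a crude bound suffices.

### 3.2 Finding approximate weights

A *sketch* is a matrix $\Gamma$ with $n_\Gamma$ columns and independent centered normal entries of variance $1/n_\Gamma$. Let $\tilde\nu_i(s)$ be the squared norm of row $i$ of $X(s)\Gamma$. Computing $\tilde\nu(s)$ costs $O(Jn_\Gamma)$ Newton systems.

**Algorithm W**

**Step 0.** (Initialize) Set $w=\eta$.

**Step 1.** (Iterate) Repeat the following $\lceil\alpha^{-2}\rceil$ times. Set $s=\log(L\mu w^\beta/p^2)$, draw a new sketch, and set $w=w_a\tilde\nu(s)/\tilde\nu(s_a)$.

**Step 2.** (Return) Return the last $s$, $w$ and $\tilde\xi=\log(w_a/\tilde\nu(s_a))$.

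We call a sketch *accurate* if, for each $i$, it preserves squared norms within a factor $1\pm\zeta/10$ on the span of the $i$th rows of $X(s)$ and $X(s_a)$. By the Gaussian form of the Johnson–Lindenstrauss lemma [7], $n_\Gamma=O(\zeta^{-2}\log(n/\varpi))$ makes a sketch accurate with probability at least $1-\varpi$. Until Theorem 3.6, all sketches are assumed to be accurate.

**Lemma 3.1.** *Let $\chi$ be given by (2.10). Suppose that $\|\xi\|_\infty\le\alpha^3$ and $d(s_a,s(\chi))\le2$. Then the output of Algorithm W has the form $w=\exp(\xi+\delta)\nu(s)$, where*

$$d(s,s(\chi))\le\alpha^7,\qquad\|\delta\|_\infty\le\zeta,\qquad\|\delta\|_w\le4\zeta,\qquad\|\tilde\xi-\xi\|_\infty\le\zeta.$$

*In particular, $\big\|\sqrt w-\sqrt{\exp(\xi)\omega(\chi)}\big\|=O(\alpha^7)$.*

*Proof.* The bound on $\tilde\xi$ follows from accuracy. Each update produces $w=\exp(\xi+\delta)\nu(s)$ with $\delta_i=\log(\|o_i\Gamma\|^2/\|o_i'\Gamma\|^2)$, where $o_i$ and $o_i'$ are the normalized $i$th rows of $X(s)$ and $X(s_a)$.

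Accuracy gives $|\delta_i|\le\frac\zeta4\|o_i-o_i'\|$. Moreover, $\sqrt{\nu_i(s)}\,\|o_i-o_i'\|$ is at most twice the distance between the unnormalized rows. Therefore

$$\|\delta\|_\infty\le\zeta,\qquad\|\delta\|_{\nu(s)}\le\zeta\,d(s,s_a). \tag{3.2}$$

Write $\omega=\omega(\chi)$ and $\nu=\nu(s)$. In terms of $a=\exp(-\xi)w$, the update is $s=\beta\log a+\chi$ and $a^+=\exp(\delta)\nu$. All these vectors $a$ lie in $[1/(2n),5n]$.

Let $\mathcal D=\mathcal D(\omega,a)$. Lemma 2.3(i) gives $d(s,s_a)\le2+\alpha^{-1}\sqrt{\mathcal D}$. Together with (2.9) and (3.2), it also gives

$$\begin{aligned}\mathcal D(\omega,a^+)&\le\mathcal D(\omega,\nu)+\delta^T(\nu-\omega)+\|\delta\|_\nu^2\\&\le(1-\alpha)\mathcal D+\sqrt{\mathcal D}\,\big(2\|\delta\|_\nu+\zeta\sqrt{\mathcal D}\big)+\|\delta\|_\nu^2\\&\le(1-\alpha/2)\mathcal D+O(\zeta/\alpha).\end{aligned}$$

Initially $\mathcal D=O(n\log n)$, so $\mathcal D\le\alpha^{16}$ before the last update. The claims follow from Lemma 2.3(i), (3.2) and (2.8). □

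Step 3 of Algorithm WEP changes the bias from $\xi$ to $\xi+\delta-g$. The next lemma adapts the chasing argument of [12] to show that these changes do not accumulate. Put $\Upsilon(\xi)=\sum_i\cosh(\xi_i/\alpha^4)$.

**Lemma 3.2.** *Under the conclusions of Lemma 3.1, $\Upsilon(\xi+\delta-g)\le\max\{\Upsilon(\xi),O(n^3)\}$.*

*Proof.* Let $a=\sinh(\tilde\xi/\alpha^4)$ and $\vartheta=a^Tg$. The feasible set of Step 3 is invariant under sign changes and contains $4\delta$. Since $w\le6n$, it also contains $\zeta e_i/\sqrt n$ for each $i$. Hence

$$|a|^T|g|\le\vartheta,\qquad|a|^T|\delta|\le\vartheta/4,\qquad\zeta\|a\|_\infty\le\sqrt n\,\vartheta.$$

Every $\xi'$ between $\xi$ and $\xi+\delta-g$ satisfies $|\sinh(\xi'/\alpha^4)-a|=O(\zeta/\alpha^4)(|a|+1)$. By the mean value theorem,

$$\alpha^4\big(\Upsilon(\xi+\delta-g)-\Upsilon(\xi)\big)\le-\vartheta/2+n\zeta.$$

So $\Upsilon$ can increase only if $\|a\|_\infty\le2n^{3/2}$, and then its new value is $O(n^3)$. □

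### 3.3 Total weight at a WSKKT point

From now on we use the following assumption, for some tolerances $u,v>0$.

**Assumption S**

(S1) Problem (1.1) has a KKT point, and $\rho\ge4\Delta$.

(S2) $K\ge\min\{n+2,\ 3k+3+\alpha^{-3}\rho/\Theta\}$.

We call a WSKKT point *light* if $\|\xi\|_\infty\le\alpha^3$ and $\|w\|_1\le8K$. The next lemma shows that this bound on the weights improves itself. It is the only place where the switching number is used. The search for a suitable face of a symmetric polyhedron resembles partial coloring arguments in discrepancy theory [14].

**Lemma 3.3.** *Every light WSKKT point satisfies*

$$q_0\le\tau^2+\sigma/2,\qquad p_0\le2\rho,\qquad\|\omega\|_1\le4K.$$

*Proof.* Let $t=q_0>0$. Lightness gives $\mu\|w\|_1\le\sigma\rho/8$. We compare the point with the new and the old solution in (2.2). Since $T$ is monotone,

$$t(\rho-p_0-\Delta)\le\sum_{i\ge1}p_iq_i\le\frac{\sigma\rho}8,\qquad(1-t)(p_0-\rho)\le\frac{\sigma\rho}8.$$

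If $p_0<\rho/2$, the first inequality and (S1) give $t\le\sigma/2$. Otherwise $t-\tau^2=\mu w_0/p_0\le\sigma/4$. In both cases $t\le\tau^2+\sigma/2$, and so $1-t\ge\sigma$. The second inequality then gives $p_0\le2\rho$.

If $K\ge n+2$, the last claim follows from $\omega\le\eta+1$. Otherwise, (S2) gives $\theta:=L\mu\le\alpha^2\Theta$. We show that $N=N(s(\chi))$ is close to a matrix of low rank. In the construction, indices run over $1,\dots,n$.

Let $\mathcal J=\{i:p_i\le u_i^p\}$. For $i\notin\mathcal J$ we have $0<q_i\le\theta/u_i^p\le u_i^q/2$. Let $U$ be diagonal, with entries $u_i^q/2$ outside $\mathcal J$ and $0$ on $\mathcal J$. Put $Y=\operatorname{diag}(p)^{-1}TU$, $\bar\omega=\sum_{i\ge1}\omega_i$ and $\ell=\log2n$. Let $h$ solve

$$\text{maximize }\ \frac{\|Yh\|_\omega^2}{\bar\omega}-\frac1\ell\log\Big(\frac1n\sum_i\cosh(2\ell h_i)\Big)\quad\text{subject to}\quad(Yh)_{\mathcal J}=0,\ \ \|Yh\|_\infty\le1. \tag{3.3}$$

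The first term is at most $1$ on the feasible set, and the logarithmic term is coercive, so a maximizer exists. The optimal value is nonnegative, which implies $\|h\|_\infty\le1$.

The two points $(p\pm TUh,\ q\pm Uh,\ t)$ satisfy (2.2). They also satisfy (2.4) with

$$\mathcal Z_\pm=\mathcal J\cup\{i:(Yh)_i=\mp1\}.$$

Hence the rows of $Y$ that are active in (3.3) have rank at most $2k$. Let $\Pi$ be the orthogonal projector onto their null space.

The Hessian of the logarithmic term in (3.3) is at most $4\ell$ times a nonnegative diagonal matrix of trace one. Taking the trace in the second-order necessary condition on the range of $\Pi$ gives

$$\|\Omega Y\Pi\|_F^2\le2\ell\bar\omega.$$

Since $T$ is monotone, $T$ and $T^T$ have the same null space. So the columns of $T$ in $\mathcal J$ have the same rank as its rows in $\mathcal J$, which is at most $k$. It follows that $E^{1/2}TE^{1/2}$ is the sum of a matrix of rank at most $3k$ and

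$$N'=\big(E^{1/2}\operatorname{diag}(p)Y\Pi\big)\big(U^+E^{1/2}\big),$$

where $U^+$ is the pseudoinverse. We have $E_{ii}=\theta w_i^\beta/p_i^2\le2\theta\omega_i/p_i^2$, and $p_iu_i^q\ge\Theta$ outside $\mathcal J$. Thus the trace norm of $N'$ satisfies

$$\|N'\|_{\rm tr}\le(4\theta\ell\bar\omega)^{1/2}\,(8\theta\bar\omega/\Theta^2)^{1/2}\le6\alpha^2\sqrt\ell\,\bar\omega.$$

We now restore the index $0$ and pad $N'$ with zeros. Then $N-N'$ has rank at most $3k+2$. Let $\Pi'$ be the orthogonal projector onto its row space. We obtain

$$\operatorname{tr}R_\lambda=\operatorname{tr}(R_\lambda\Pi')+\operatorname{tr}\big((\lambda I+N)^{-1}N'(I-\Pi')\big)\le3k+2+\|N'\|_{\rm tr}/\lambda.$$

By (2.7),

$$\|\omega\|_1\le K+3k+3+6\alpha^2\sqrt\ell\,(1+\log n)\|\omega\|_1\le2K+\tfrac12\|\omega\|_1,$$

which proves the last claim. □

### 3.4 Analysis of the Newton steps

Fix a light WSKKT point $\hat p$ for $(\hat\tau,\hat\xi)$, and mark all its quantities with a hat. Define

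$$\|h\|_\circ=\max\{\|h\|_{\hat\omega},\ \|h\|_\infty/3\}.$$

The dual norm is $\|a\|_*=\min\{\|\hat\Omega^{-1}a'\|+3\|a''\|_1:a=a'+a''\}$. We also put

$$G=\hat\mu\operatorname{diag}(\hat p)^{-1}M\operatorname{diag}(\hat p)^{-1},\qquad Z_\gamma=(I+\gamma G\hat\Omega^2)^{-1}G.$$

**Lemma 3.4.** *For $\gamma\in\{1,L\}$ and all $a$, we have $\|\gamma Z_\gamma\hat\Omega a\|_\circ\le\|a\|$ and $\|\gamma Z_\gamma a\|_\circ\le2\|a\|_*$.*

*Proof.* Let $V=\operatorname{diag}(\hat w^\beta)$. Since $|\log\hat\omega_i|=O(\log n)$, we have $0.9\hat\Omega^2\preceq V\preceq1.1\hat\Omega^2$. Put

$$Z'=\gamma(I+\gamma GV)^{-1}G=V^{-1/2}R_{L/\gamma}(\hat s)V^{-1/2}.$$

The matrix $P$ of Lemma 2.2(ii) satisfies $\|P^{1/2}V^{-1/2}a\|\le\min\{1.06\|\hat\Omega^{-1}a\|,\ 1.83\|a\|_1\}$. Hence

$$\|Z'a\|_\circ\le1.2\|a\|_*,\qquad\|Z'\hat\Omega a\|_\infty\le2\|a\|.$$

The vector $h=\gamma Z_\gamma a$ satisfies $h=Z'(a+(V-\hat\Omega^2)h)$. Thus $\|h\|_\circ\le1.2(\|a\|_*+0.1\|h\|_\circ)$, which proves the second claim.

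For $h=\gamma Z_\gamma\hat\Omega a$, monotonicity of $\hat\Omega G\hat\Omega$ gives $\|h\|_{\hat\omega}\le\|a\|$. The same identity then gives $\|h\|_\infty\le2.2\|a\|$. □

We say that the state of Algorithm WEP is *centered* at $\hat p$ if $\tau=\hat\tau$ and

$$\|p/\hat p-1\|_\circ\le\alpha^4,\qquad d(s_a,\hat s)\le1,\qquad\|\xi-\hat\xi\|_\circ\le\alpha^6. \tag{3.4}$$

**Lemma 3.5.** *Suppose that the state is centered at a light WSKKT point $\hat p$, and that $\|\xi\|_\infty\le\alpha^3$.*

(i) *Steps 1–3 do not fail, and Lemma 3.1 applies to each call of Algorithm W. The resulting state is again centered at a light WSKKT point.*

(ii) *If the final Newton step is taken instead, then $p^+>0$, $q^+>0$, $q_0^+\le\tau$ and $\sum_{i\ge1}p_i^+q_i^+\le\tau\rho$.*

*Proof.* Let $\tau$ be the value after Step 1 in case (i), and let $\tau=\hat\tau$ in case (ii). Then $|\log(\mu/\hat\mu)|\le\alpha^6/\sqrt K$. We write $p=\hat p(1+h)$ and work in the ball $\|h\|_\circ\le\alpha^3$. The WSKKT conditions for $(\tau,\xi)$ read $h=G\mathcal F(h)$, where

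$$\mathcal F(h)=\frac{\mu}{\hat\mu}\,\frac{\exp(\xi)\,\omega(\chi)}{1+h}-\hat w+\frac{(\tau^2-\hat\tau^2)\hat p_0}{\hat\mu}\,e_0,$$

$$\chi-\hat\chi=\log(\mu/\hat\mu)-2\log(1+h)+\beta(\xi-\hat\xi).$$

By Lemmas 3.3 and 2.3(iii),

$$\big\|\sqrt{\omega(\chi)}-\sqrt{\hat\omega}\big\|\le d(s(\chi),\hat s)=O(\alpha^2), \tag{3.5}$$

and the bound improves to $O(\alpha^5)$ at $h=0$. In particular, Lemma 3.1 applies throughout the ball.

Call a positive vector $a$ *close* if $\|(\sqrt a-\sqrt{\hat\omega})h'\|=O(\alpha^2)\|h'\|_\circ$ for all $h'$. By (3.5) and Lemma 3.1, both $\omega(\chi)$ and the output $w$ of Algorithm W are close. They remain close after componentwise multiplication by $1+O(\alpha^3)$. For close $a$ and $a'$, factoring a difference of squares gives

$$\|a-a'\|_*=O\big(\|\sqrt a-\sqrt{a'}\|\big),\qquad\|(a-\hat\omega)h'\|_*=O(\alpha^2)\|h'\|_\circ. \tag{3.6}$$

First we find the next WSKKT point. By (3.4)–(3.6), the first two terms of $\mathcal F(0)$ together have dual norm $O(\alpha^5)$. For the third term, we use

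$$|\tau^2-\hat\tau^2|=O(\hat\sigma\alpha^6/\sqrt K),\qquad\hat p_0/\hat\mu\le128K/\hat\sigma,\qquad\|e_0\|_*\le K^{-1/2}.$$

Hence $\|\mathcal F(0)\|_*=O(\alpha^5)$.

By Lemma 2.3(ii), $\mathcal F'(h)=-\operatorname{diag}(\sqrt a)(I+2\Sigma)\operatorname{diag}(\sqrt{a'})$ for close vectors $a,a'$. Therefore

$$\mathcal F'(h)=-\hat\Omega(I+2\Sigma)\hat\Omega+\mathcal E,\qquad\|\mathcal Eh'\|_*=O(\alpha)\|h'\|_\circ. \tag{3.7}$$

Put $\mathcal T_\gamma(h)=Z_\gamma(\mathcal F(h)+\gamma\hat\Omega^2h)$. We have $\|I-(I+2\Sigma)/L\|\le1-\alpha/3$. So Lemma 3.4 and (3.7) show that $\mathcal T_L$ has Lipschitz constant

$$1-\alpha/3+O(\alpha^2)\le1-\alpha/4$$

on the ball. Also $\|\mathcal T_L(0)\|_\circ=O(\alpha^6)$. Thus $\mathcal T_L$ has a fixed point $h^\dagger$ with $\|h^\dagger\|_\circ=O(\alpha^5)$, and $p^\dagger=\hat p(1+h^\dagger)$ is a WSKKT point for $(\tau,\xi)$. It is light, by (3.5) and $\|\hat\omega\|_1\le4K$.

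Next we consider the Newton step. By (3.6) and Lemma 3.1, equations (3.1) take the form

$$h^+=\mathcal T_\gamma(h)+Z_\gamma\varrho,\qquad\|\varrho\|_*=O(\alpha^7)+O(\gamma\alpha^2)\|h^+-h\|_\circ. \tag{3.8}$$

The first error comes from using $w$ in place of $\exp(\xi)\omega(\chi)$. The second comes from using the diagonal $\gamma(\mu/\hat\mu)w/(1+h)^2$ in place of $\gamma\hat\omega$.

For $\gamma=L$, it follows that

$$\|h^+-h^\dagger\|_\circ\le(1-\alpha/5)\|h-h^\dagger\|_\circ+O(\alpha^8).$$

So the iterates of Step 2 stay in the ball, and the last one is within $O(\alpha^7)$ of $h^\dagger$.

By (2.9) and (3.5), the norms $\|\cdot\|_\circ$ at $\hat p$ and at $p^\dagger$ agree within a constant factor. The new anchor is within $O(\alpha^2)$ of $s^\dagger$ in the distance $d$, and the bias changes by $\|\delta-g\|_\circ=O(\zeta)$. Hence (3.4) holds at $p^\dagger$, which proves (i).

For $\gamma=1$, (3.4) and (3.7) give $\|\mathcal F(h)\|_*=O(\alpha^3)$. Then (3.8) gives $\|h^+\|_\circ=O(\alpha^3)$, so $p^+$ and $q^+$ are positive. Equation (3.1) gives $p_i^+q_i^+\le\mu w_i$ for $i\ge1$, and $\mu\|w\|_1\le8K\mu\le\tau\rho$.

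Finally, $w_0/\hat w_0=1+O(\alpha^2)$ because $\hat\omega_0\ge1$. By Lemma 3.3, $q_0^+-\tau^2\le2(\hat q_0-\tau^2)\le\sigma$, and so $q_0^+\le\tau$. □

### 3.5 Complexity of Algorithm WEP

We call $(x,y,z)$ an *$\varepsilon$-solution* if, for some $t\in[0,\varepsilon]$,

$$x\ge0,\quad z\ge0,\quad x^Tz\le\varepsilon,\quad Ax-b=t(\bar b-b),\quad Qx+c-A^Ty-z=t(c-\bar c).$$

We put $\mathcal L=\log(\Lambda/\varepsilon)$. Arithmetic is assumed to be exact.

**Theorem 3.6.** *Suppose that Assumption S holds. Then, with probability at least $1-1/n$, Algorithm WEP returns an $\varepsilon$-solution. The number of Newton systems that it solves is at most*

$$\sqrt K\,\mathcal L\,\log(2\mathcal L)\,(\log n)^{O(1)}.$$

*Proof.* Step 1 is executed $O(\alpha^{-6}\sqrt K(\mathcal L+\log n))$ times, and each outer iteration draws $O(\alpha^{-4})$ sketches. Each sketch is independent of the points at which it is used. With $n_\Gamma=O(\zeta^{-2}\log(n\mathcal L))$, all sketches are therefore accurate with probability at least $1-1/n$. Each costs $O(Jn_\Gamma)$ Newton systems, which gives the stated count.

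We next show that the initial state is centered. Let $\iota=(\alpha/n)^{10}$, so that $1-\tau=\iota^2/\Lambda$. Suppose that $\|p/\bar p-1\|_\infty\le\iota$ and $w\le6n$, and let $s=\log(L\mu w^\beta/p^2)$. Then $\|N\|=O(n^2\iota^2/\alpha)$, and (2.7) gives $\nu(s)\le\eta+\iota$. In particular, the initial bias satisfies $\|\xi\|_\infty\le n\iota$ and $\Upsilon(\xi)=O(n)$.

For such $p$, with $q$ given by (2.10),

$$\|M(q-e_0)/\bar p\|_\infty\le\frac\Lambda\rho\big(2\mu\|w\|_1+2\rho(1-\tau)\big)\le\iota.$$

By Brouwer's theorem, there is a WSKKT point $\hat p$ for the initial $(\tau,\xi)$ with $\|\hat p/\bar p-1\|_\infty\le\iota$. It is light, because $\|\hat\omega\|_1\le K+2$. Moreover, $d(s_a,\hat s)\le2\sqrt{(n+1)\iota}$ and $\|\bar p/\hat p-1\|_\circ=O(\sqrt n\,\iota)$. Thus (3.4) holds.

We now argue by induction. Lemma 3.5(i) keeps the state centered. Lemma 3.2 keeps $\Upsilon(\xi)=O(n^3)$, which implies $\|\xi\|_\infty\le\alpha^4O(\log n)\le\alpha^3$.

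At termination, $\tau\le\varepsilon$ and $\tau\rho\le\varepsilon$. By Lemma 3.5(ii) and (2.2), the output is an $\varepsilon$-solution. □

The output can be checked directly, so the parameters can be found by trial.

**Corollary 3.7.** *Suppose that (1.1) has a KKT point. Let a warm start, an upper bound $\bar\rho\ge8\Delta+\varepsilon$, and a number $\Lambda$ admissible in Step 0 for $\rho=\bar\rho$ be given. Then, with probability at least $1-1/n$, an $\varepsilon$-solution is found with at most*

$$\inf_{u,v>0}\ \sqrt{\min\Big\{n,\ k(u,v)+1+\frac{\Delta+\varepsilon}{\min_iu_iv_i}\Big\}}\ \ \mathcal L^2\log(2\mathcal L)\,(\log n)^{O(1)}$$

*Newton systems.*

*Proof.* For $K=4,8,16,\dots$ up to $4n$, run Algorithm WEP with each of the $O(\mathcal L)$ values $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$ that do not exceed $\bar\rho$. Stop at the first $\varepsilon$-solution. The same $\Lambda$ is admissible for all these runs.

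One value of $\rho$ lies in $[4\Delta,8\Delta+\varepsilon]$. Apply Theorem 3.6 to this value and to the first $K$ that satisfies (S2) for some $u,v$. The costs for the earlier values of $K$ form a geometric series. □

Finally, we let the tolerances tend to infinity. Nonsingularity of (2.1) gives $|\mathcal B|\le m+\operatorname{rank}Q$, and the changes in $z$ lie in the range of $(Q\ \ A^T)$. Therefore $k\le\operatorname{rank}T\le2(m+\operatorname{rank}Q)$. So the method never needs more than $\tilde O(\sqrt{m+\operatorname{rank}Q+1})$ Newton systems, however poor the start. For $Q=0$, this is the bound of Lee and Sidford [12] up to logarithmic factors.

## 4 Conclusions

We have given a primal-dual exterior point method for convex quadratic programs whose polynomial factor is $\sqrt{k+1+(\Delta+\varepsilon)/\Theta}$ in place of $\sqrt n$. Here $k$ is the switching number of a tolerance region around the change of data. This provides a worst-case form of the warm start advantage that motivated [10] and [19], for a method different from theirs.

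The power of $\log n$ in our bound is large, and we have made no numerical experiments. We do not know whether the term $\Delta/\Theta$ can be removed, or whether a similar bound holds with nonlinear constraints.

## References

[1] H.Y. Benson and D.F. Shanno, An exact primal-dual penalty method approach to warmstarting interior-point methods for linear programming, *Comput. Optim. Appl.* 38 (2007) 371–399.

[2] M.J. Best, An algorithm for the solution of the parametric quadratic programming problem, in *Applied Mathematics and Parallel Computing*, Physica, Heidelberg, 1996, pp. 57–76.

[3] J. van den Brand, Y.T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, in *Proc. 52nd ACM STOC*, 2020.

[4] Y. Chen, P. Goulart and C. Jones, A warmstarting technique for general conic optimization in interior point methods, arXiv:2512.00693, 2025.

[5] M.B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, in *Proc. 47th ACM STOC*, 2015.

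[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[7] S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures Algorithms* 22 (2003) 60–65.

[8] R.M. Freund, Theoretical efficiency of a shifted-barrier-function algorithm for linear programming, *Linear Algebra Appl.* 152 (1991) 19–41.

[9] J. Gondzio and A. Grothey, Reoptimization with the primal-dual interior point method, *SIAM J. Optim.* 13 (2003) 842–864.

[10] Y. Igarashi and H. Yabe, A primal-dual exterior point method with a primal-dual quadratic penalty function for nonlinear optimization, *Pac. J. Optim.* 11 (2015) 721–736.

[11] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.* 44 (1989) 1–26.

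[12] Y.T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[13] Y.T. Lee, A. Sidford and S.C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, in *Proc. 56th IEEE FOCS*, 2015.

[14] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44 (2015) 1573–1582.

[15] K.G. Murty, Computational complexity of parametric linear programming, *Math. Program.* 19 (1980) 213–219.

[16] A. Skajaa, E.D. Andersen and Y. Ye, Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems, *Math. Program. Comput.* 5 (2013) 1–25.

[17] D.A. Spielman and N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.* 40 (2011) 1913–1926.

[18] R.E. Wendell, The tolerance approach to sensitivity analysis in linear programming, *Management Sci.* 31 (1985) 564–578.

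[19] H. Yamashita and T. Tanabe, A primal-dual exterior point method for nonlinear optimization, *SIAM J. Optim.* 20 (2010) 3335–3363.

[20] E.A. Yildirim and S.J. Wright, Warm-start strategies in interior-point methods for linear programming, *SIAM J. Optim.* 12 (2002) 782–810.
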